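\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{An Elementary Proof that Discrete Inputs Suffice for the\\
One-Bit Quantized Gaussian Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two transmitters with average power constraints share a Gaussian multiple
access channel (MAC) whose output is quantized to one bit at a fixed threshold.
Rassouli, Varasteh and G\"und\"uz showed that each boundary point of its
capacity region can be achieved with at most three mass points for one input
and five for the other (three for both where the slope is $-1$), conditioned on
a time-sharing variable. A short proof of their theorem is given, which needs
only the coding theorem for finite alphabets, a lemma of linear algebra and the
Bolzano--Weierstrass theorem. The bounds are also improved: at every point of
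the region, it suffices to use a time-sharing variable with at most four values
and, given each value, two mass points for one input and three for the other.
\end{abstract}

\begin{IEEEkeywords}
Multiple access channel, one-bit quantization, discrete inputs, time sharing.
\end{IEEEkeywords}

\section{Introduction}
Resolution is expensive in a fast analog-to-digital converter (ADC)
\cite{Walden}, and a receiver with a tight energy budget may keep only one bit
of each sample. Its channel then has real inputs and a finite output alphabet.
For both the design of constellations and the computation of capacity, it is
useful to know how many input levels such a channel requires.

For a point-to-point channel with $K$ outputs and no cost constraint, $K$ input
letters suffice when the input alphabet is finite \cite[Sec.~4.5]{Gallager}. In
\cite{Wits}, this bound is carried over to compact input alphabets and
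continuous transition probabilities by means of Dubins' theorem on extreme
points \cite{Dubins}. For the power-constrained Gaussian channel with a
$K$-level quantizer, \cite{Singh} proves that an optimal input is bounded, and
deduces that $K+1$ mass points suffice. Methods of this kind are reviewed in
\cite{Dytso}. For a finite-alphabet multiple access channel (MAC) without cost
constraints, \cite{WK} shows that $K$ letters per transmitter attain the sum
capacity.

The closest work is that of Rassouli, Varasteh and G\"und\"uz \cite{RVG}, who
bound the number of mass points needed on the boundary of the capacity region
of the two-transmitter Gaussian MAC with a one-bit ADC and average power
constraints. Their proof, the only one known to us, has three stages.
Prokhorov's theorem shows that optimal distributions exist. Weak derivatives,
the Karush--Kuhn--Tucker conditions, the positivity of a Lagrange multiplier
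and several Gaussian tail estimates then show that their supports are bounded.
Lastly, Dubins' theorem gives the number of mass points.

In this paper, we obtain a stronger statement from two observations. First, a
code uses finitely many input levels, so it is enough to work with finitely
supported distributions and take one finite-dimensional limit at the end.
Second, such a distribution can be written as a mixture of distributions with
few mass points that leave the relevant output probabilities unchanged, and the
index of the mixture can be made part of the time-sharing variable. Rates and
powers are then preserved on average, whether or not the distribution is
optimal. Hence, no optimality conditions or tail estimates are needed, and the
slope of the boundary plays no role. The bounds improve because the power need
not be preserved in each component of the mixture.

Several ingredients are borrowed. Holding output probabilities fixed in order
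to make the mutual information affine is the device of \cite{Wits}, and the
order in which we treat the two transmitters is taken from \cite{RVG}. Lemma~1
below is a standard fact about polytopes; \cite[App.~II]{HN} proves the case of
one constraint by the same perturbation. Moving the index of a mixture into a
time-sharing variable is also a known technique, used for instance in
\cite[Prop.~4.12]{Belzig} to bound auxiliary alphabets of a broadcast channel.

Section~\ref{model} describes the channel. Section~\ref{main} recalls the
coding theorem, states our result and derives the theorem of \cite{RVG} from
it. The proof occupies Section~\ref{proofsec}, and Section~\ref{concl} contains
closing comments.

\textbf{Notations.} We write $[1:n]=\{1,\ldots,n\}$ and $t^+=\max\{t,0\}$. A
mass point of a probability mass function (pmf) is a point of positive
probability, and all convex combinations have finitely many terms. Logarithms
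are to base two, $H_b$ is the binary entropy function, and $Q$ is the tail
probability of the standard Gaussian distribution.

\section{System model and preliminaries}\label{model}
Fix a threshold $\tau\in\mathbb{R}$ and powers $P_1,P_2\in[0,\infty)$. At time
$i$, the receiver observes $Y_i=1$ if $X_{1,i}+X_{2,i}+Z_i\geq\tau$, and
$Y_i=0$ otherwise. The inputs are real, and the noise samples
$Z_i\sim\mathcal{N}(0,1)$ are independent of each other and of the inputs. The
channel is therefore memoryless, with
\begin{equation}\label{ch}
p(0|x_1,x_2)=Q(x_1+x_2-\tau).
\end{equation}
We shall use only that the output is binary and that (\ref{ch}) is continuous
in $(x_1,x_2)$.

In a code of length $n$ and rates $(R_1,R_2)$, transmitter $j\in\{1,2\}$ maps a
message $W_j$, uniform on $[1:\lceil 2^{nR_j}\rceil]$, to a codeword
$x_j^n(W_j)$. The two messages are independent, and every codeword must obey
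\begin{equation}\label{power}
\sum_{i=1}^n x_{j,i}^2(w_j)\leq nP_j .
\end{equation}
Let $P_e^{(n)}$ be the probability that the decoder fails to recover
$(W_1,W_2)$ from $Y^n$. Taking the closure of the set of rate pairs that admit
codes with $P_e^{(n)}\to0$ gives the capacity region $\mathscr{C}(P_1,P_2)$.

We call a pmf of the form $p(u)p_1(x_1|u)p_2(x_2|u)$ \textit{admissible} if it
has finitely many mass points and $\E[X_j^2]\leq P_j$ for $j=1,2$. It
\textit{achieves} a non-negative pair $(R_1,R_2)$ if
\begin{align}
R_1&\leq I(X_1;Y|X_2,U),\nonumber\\
R_2&\leq I(X_2;Y|X_1,U),\nonumber\\
R_1+R_2&\leq I(X_1,X_2;Y|U).\label{pent}
\end{align}
The set of all pairs achieved by admissible pmfs is denoted by $\mathscr{R}$.

\section{Main results}\label{main}
We start from the usual coding theorem, in a form that involves only finite
alphabets and places no bound on their sizes.

\textbf{Proposition 1.} $\mathscr{C}(P_1,P_2)$ is the closure of $\mathscr{R}$.
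\begin{proof}
Given a code, let $U$ be uniform on $[1:n]$ and independent of the messages,
and put $X_j=x_{j,U}(W_j)$. The pmf of $(U,X_1,X_2)$ is admissible, since the
codebooks are finite, the messages are independent and (\ref{power}) holds. The
standard converse based on Fano's inequality \cite[Sec.~4.5]{EGK} states that
this pmf satisfies (\ref{pent}) with
$\epsilon_n=\frac1n+(R_1+R_2)P_e^{(n)}$ added to each right-hand side. Thus
$((R_1-\epsilon_n)^+,(R_2-\epsilon_n)^+)\in\mathscr{R}$, and $\epsilon_n\to0$
when $P_e^{(n)}\to0$.

Conversely, let an admissible pmf achieve $(R_1,R_2)$, and fix $\delta>0$.
Multiply both inputs by a constant $\rho\in(0,1)$ so close to $1$ that each
right-hand side of (\ref{pent}) drops by less than $\delta$. Using the scaled
pmf, draw an i.i.d.\ sequence $U^n$, and then draw all codeword symbols
independently given $U^n$. By the coded time-sharing theorem for finite
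alphabets \cite[Sec.~4.5]{EGK}, this random code has vanishing average error
probability at the rates $(R_j-2\delta)^+$. Let the encoders send the zero word
in place of any codeword that violates (\ref{power}). Since
$\E[X_j^2]\leq\rho^2P_j$, the law of large numbers shows that this happens with
vanishing probability. Letting $\delta\to0$ gives
$(R_1,R_2)\in\mathscr{C}(P_1,P_2)$.
\end{proof}

Our result is that the closure is unnecessary and that very small alphabets are
enough.

\textbf{Theorem 1.} For the channel (\ref{ch}), every point of
$\mathscr{C}(P_1,P_2)$ is achieved by an admissible pmf such that
\begin{enumerate}
\item[(i)] $U$ takes at most four values, and
\item[(ii)] for each $u$, one of $p_1(\cdot|u)$ and $p_2(\cdot|u)$ has at most
two mass points, and the other has at most three.
\end{enumerate}
\begin{proof}
See Section~\ref{proofsec}.
\end{proof}

\textbf{Corollary 1} (\cite[Theorem 1]{RVG})\textbf{.} For any threshold
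$\tau$, a boundary point of $\mathscr{C}(P_1,P_2)$ with a tangent line of slope
$\ell$ is achieved by a distribution $F_UF_{X_1|U}F_{X_2|U}$ in which, for
every $u$, $F_{X_j|U}(\cdot|u)$ has at most $n_j$ points of increase, where
\begin{equation}\label{old}
(n_1,n_2)=\begin{cases}(3,5)&\ell<-1,\\(3,3)&\ell=-1,\\(5,3)&\ell>-1.\end{cases}
\end{equation}
\begin{proof}
The capacity region is closed, so Theorem~1 applies to its boundary points. The
points of increase of a finitely supported distribution are its mass points,
and every entry in (\ref{old}) is at least three.
\end{proof}

\textbf{Remark 1.} Property (i) also recovers, for this channel, the bounds on
the time-sharing alphabet in \cite{RVG}, which are five in general and four at
boundary points that do not maximize the sum rate. Like the extreme point
argument of \cite{RVG}, Theorem~1 produces one suitable distribution for each
point. It does not describe all the distributions that achieve the point.

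\section{Proof of Theorem 1}\label{proofsec}
Call an admissible pmf \textit{reduced} if it satisfies (i) and (ii). We show
in Proposition~2 that reduced pmfs achieve all of $\mathscr{R}$, and in
Proposition~3 that $\mathscr{R}$ is closed. The numbers two, three and four all
come from the following lemma, applied with $d=1,2,3$.

\textbf{Lemma 1.} Let $p$ be a pmf on a finite set $\mathcal{S}$, and let
$f:\mathcal{S}\to\mathbb{R}^d$. Then $p$ is a convex combination of pmfs on
$\mathcal{S}$, each of which has at most $d+1$ mass points and gives $f$ the
same mean as $p$ does.
\begin{proof}
The short induction is in the Appendix.
\end{proof}

For independent inputs with finitely supported pmfs $p_1$ and $p_2$, on which
no power constraint is imposed, we record the two corners of the rate pentagon
together with the powers:
\begin{align*}
\mathbf{a}(p_1,p_2)&=\big(I(X_1;Y|X_2),\ I(X_2;Y),\ \E[X_1^2],\ \E[X_2^2]\big),\\
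\mathbf{b}(p_1,p_2)&=\big(I(X_1;Y),\ I(X_2;Y|X_1),\ \E[X_1^2],\ \E[X_2^2]\big).
\end{align*}
In both vectors, the first two coordinates add up to $I(X_1,X_2;Y)$.
Independence gives $I(X_1;Y)\leq I(X_1;Y|X_2)$ and
$I(X_2;Y)\leq I(X_2;Y|X_1)$, so these two coordinates satisfy (\ref{pent}) with
a constant $U$.

\textbf{Lemma 2.} The vector $\mathbf{a}(p_1,p_2)$ is a convex combination of
vectors $\mathbf{a}(q_1,q_2)$ in which $q_1$ has at most three mass points and
$q_2$ has at most two. The same holds for $\mathbf{b}$, with three and two
exchanged.
\begin{proof}
Let $g(x_2)=\sum_{x_1}p_1(x_1)p(0|x_1,x_2)$. The vector $\mathbf{a}$ is a
linear function of the five quantities
\begin{gather}
H(Y)=H_b\Big(\sum_{x_2}p_2(x_2)g(x_2)\Big),\qquad
H(Y|X_2)=\sum_{x_2}p_2(x_2)H_b(g(x_2)),\label{two}\\
H(Y|X_1,X_2),\qquad \E[X_1^2],\qquad \E[X_2^2].\label{three}
\end{gather}
Those in (\ref{three}) are expectations of fixed functions of $(X_1,X_2)$, so
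they are affine in either input pmf when the other is fixed.

First, fix $p_1$, and apply Lemma~1 to $p_2$ with $f=g$. Each component $q_2$
has at most two mass points and leaves $H(Y)$ unchanged. The other four
quantities are affine in $p_2$. Hence, $\mathbf{a}(p_1,p_2)$ is the
corresponding convex combination of the vectors $\mathbf{a}(p_1,q_2)$.

Next, fix one such $q_2$, with mass points in $\{s,t\}$, and apply Lemma~1 to
$p_1$ with $f(x_1)=(p(0|x_1,s),p(0|x_1,t))$. Each component $q_1$ has at most
three mass points. It leaves $g(s)$ and $g(t)$ unchanged, and therefore both
entropies in (\ref{two}). The quantities in (\ref{three}) are affine in $p_1$.
Hence, $\mathbf{a}(p_1,q_2)$ is a convex combination of the vectors
$\mathbf{a}(q_1,q_2)$. Exchanging the transmitters proves the claim for
$\mathbf{b}$.
\end{proof}

\textbf{Proposition 2.} Every $(R_1,R_2)\in\mathscr{R}$ is achieved by a
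reduced pmf.
\begin{proof}
Take an admissible pmf that achieves $(R_1,R_2)$, and let $I_1,I_2,I_{12}$ be
the right-hand sides of (\ref{pent}). Averaging $\mathbf{a}$ and $\mathbf{b}$
over the pairs $(p_1(\cdot|u),p_2(\cdot|u))$ with weights $p(u)$ gives
\begin{equation*}
\bar{\mathbf{a}}=\big(I_1,\ I_{12}-I_1,\ \E[X_1^2],\ \E[X_2^2]\big),\qquad
\bar{\mathbf{b}}=\big(I_{12}-I_2,\ I_2,\ \E[X_1^2],\ \E[X_2^2]\big).
\end{equation*}
Since $I_{12}-I_2=I(X_1;Y|U)\leq I_1$, the number $v_1=\max\{R_1,I_{12}-I_2\}$
lies in $[I_{12}-I_2,I_1]$. It is thus the first coordinate of a point
$\mathbf{v}$ on the segment from $\bar{\mathbf{b}}$ to $\bar{\mathbf{a}}$,
whose second coordinate is $I_{12}-v_1=\min\{I_{12}-R_1,I_2\}$. Therefore,
\begin{equation}\label{dom}
v_1\geq R_1,\qquad v_2\geq R_2,\qquad v_3\leq P_1,\qquad v_4\leq P_2 .
\end{equation}
By Lemma~2, $\mathbf{v}=\sum_m\pi(m)\mathbf{c}_m$ for a pmf $\pi$ on a finite
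set, where each $\mathbf{c}_m$ is the value of $\mathbf{a}$ or $\mathbf{b}$ at
a pair $(q_{1,m},q_{2,m})$ with the support sizes required in (ii).

Apply Lemma~1 to $\pi$, with $f(m)$ equal to the last three coordinates of
$\mathbf{c}_m$. Since $\pi$ is a convex combination of the resulting pmfs, at
least one of them, say $\pi'$, gives the first coordinate a mean of at least
$v_1$. Then $\pi'$ has at most four mass points, and
$\mathbf{v}'=\sum_m\pi'(m)\mathbf{c}_m$ also satisfies (\ref{dom}).

Now let $(U,X_1,X_2)$ have the pmf $\pi'(u)q_{1,u}(x_1)q_{2,u}(x_2)$. Its
powers are $v_3'$ and $v_4'$, so it is admissible and reduced. The first two
coordinates of $\mathbf{c}_u$ satisfy (\ref{pent}) conditioned on $U=u$.
Averaging over $u$ shows that this pmf achieves $(v_1',v_2')$, and hence
$(R_1,R_2)$.
\end{proof}

\textbf{Proposition 3.} The set $\mathscr{R}$ is closed.
\begin{proof}
Let a sequence in $\mathscr{R}$ converge to $(R_1,R_2)$, and achieve its $k$th
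term by a reduced pmf. We label the mass points, adding labels of probability
zero where necessary. Thus $U\in[1:4]$ has pmf $p^{(k)}(u)$, the labels
$L_1,L_2\in[1:3]$ are independent given $U$ with pmfs $q_j^{(k)}(l|u)$, and
$X_j=x_j^{(k)}(U,L_j)$. Pass to a subsequence along which these finitely many
probabilities converge, to $p(u)$ and $q_j(l|u)$, and every location
$x_j^{(k)}(u,l)$ converges in $[-\infty,+\infty]$. Let $x_j(u,l)$ be the limit
of the location if it is finite, and $0$ otherwise. These data define a
finitely supported pmf of the same form, which we call the limit pmf.

Each term of $\E[X_j^2]=\sum_{u,l}p(u)q_j(l|u)x_j(u,l)^2$ is either zero or the
limit of the corresponding non-negative terms along the subsequence. Hence,
$\E[X_j^2]\leq P_j$, and the limit pmf is admissible.

If a location $x_j^{(k)}(u,l)$ tends to $\pm\infty$, the power constraint gives
\begin{equation}\label{escape}
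p^{(k)}(u)\,q_j^{(k)}(l|u)\leq\frac{P_j}{x_j^{(k)}(u,l)^2}\to0 .
\end{equation}
It follows that every entry
\begin{equation*}
p^{(k)}(u)\,q_1^{(k)}(l_1|u)\,q_2^{(k)}(l_2|u)\,
p\big(y\,\big|\,x_1^{(k)}(u,l_1),x_2^{(k)}(u,l_2)\big)
\end{equation*}
of the pmf of $(U,L_1,L_2,Y)$ converges to its value under the limit pmf. If
both locations have finite limits, this is the continuity of (\ref{ch}).
Otherwise, the limit and the value are both zero by (\ref{escape}).

Given $U$, the labels are independent, and $L_j$ affects $Y$ only through
$X_j$. So the right-hand sides of (\ref{pent}) are unchanged when $X_1,X_2$ are
replaced by $L_1,L_2$, even if two labels share a location. They are therefore
continuous functions of the pmf of $(U,L_1,L_2,Y)$, which lives on a fixed
finite set. Letting $k\to\infty$ in (\ref{pent}) shows that the limit pmf
achieves $(R_1,R_2)$.
\end{proof}

Propositions 1 and 3 give $\mathscr{C}(P_1,P_2)=\mathscr{R}$, and Theorem~1
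follows from Proposition~2.

\textbf{Remark 2.} The slope indicates which transmitter can do with two mass
points. Suppose that $(R_1,R_2)$ maximizes $R_1+\lambda R_2$ over
$\mathscr{C}(P_1,P_2)$, with $0\leq\lambda<1$. In the proof of Proposition~2,
the rate pair of $\bar{\mathbf{a}}$ belongs to $\mathscr{C}(P_1,P_2)$, and
every other point of the segment has a strictly smaller weighted sum. Then
(\ref{dom}) forces $\mathbf{v}=\bar{\mathbf{a}}$, so only the first half of
Lemma~2 is needed, and $(n_1,n_2)=(3,2)$ suffices for all $u$. Symmetrically,
$(2,3)$ suffices when $\lambda>1$.

\section{Conclusion}\label{concl}
For the two-transmitter Gaussian MAC with a fixed-threshold one-bit ADC and
average power constraints, we have derived the theorem of \cite{RVG} from the
finite-alphabet coding theorem, three applications of one decomposition lemma
and a finite-dimensional limit. The argument shows that the whole capacity
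region is achieved by time sharing among at most four pairs of constellations,
each pair having at most two points for one transmitter and three for the
other. We have not determined whether these numbers can be lowered.

\appendix[Proof of Lemma 1]
We use induction on the number of mass points of $p$. If there are at most
$d+1$, there is nothing to prove. Otherwise, the $d+1$ homogeneous linear
equations
\begin{equation*}
\sum_s h(s)=0,\qquad \sum_s h(s)f(s)=0
\end{equation*}
have a nonzero solution $h$ that vanishes outside the support of $p$. By the
first equation, $h$ takes both signs. Hence, the set of real $t$ for which
$p+th\geq0$ is a compact interval $[t_-,t_+]$ with $t_-<0<t_+$. Both $p+t_-h$
and $p+t_+h$ are pmfs with fewer mass points than $p$ and with the same mean of
$f$, and $p$ is a convex combination of the two. Applying the induction
hypothesis to each of them completes the proof.

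\end{document}
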